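# Polynomial-Time Unbalanced CO-Optimal Transport on Tall Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** CO-optimal transport (COOT) and its unbalanced version (UCOOT) align the samples and the features of two tables by solving a non-convex problem. We prove that both have a polynomial-time additive approximation scheme when one table follows a latent block model and the other is arbitrary. The result covers $n$ samples and any number of features from $d=n$ down to $d=(\log n)^{1+\gamma}$. For tall tables, a vanishing fraction of outliers can forge all cross moments up to order $\log n/(5\log d)$. The algorithm therefore uses moments of growing order, where the signal is exponentially small in the order. As a consequence, at any constant correlation, the sample and feature correspondences between a random table and a noisy copy are recovered exactly in polynomial time, despite a constant fraction of adversarial samples and features. If a polynomial list of answers is allowed, any fixed fraction below one is tolerated.

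## Introduction

CO-optimal transport (Redko et al. 2020) compares two tables through two transport plans, one between samples and one between features. Tran et al. (2023) relaxed its marginal constraints and proved that the resulting value stays bounded when one table receives sample and feature outliers. Applications such as single-cell integration use the plans themselves, and these are computed by block-coordinate descent (BCD) with no global guarantee. Two questions remain. Can near-optimal plans be found efficiently? Can the true correspondences be recovered in spite of outliers?

The shape of the data separates these questions from graph matching. A table may have far more samples than features. A few outlying samples then outweigh the fluctuations that distinguish similar features. We answer both questions for shapes ranging from square to almost exponentially tall.

**Related work.** The sampling method of Arora, Frieze and Kaplan (2002) approximates dense assignment problems in quasi-polynomial time. For COOT it takes time $n^{O(\log d)}$. Dahan et al. (2026) reach polynomial time under bounded VC dimension, which excludes noisy tables.

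For planted models, Ding and Li (2022) match square Gaussian matrices at any constant correlation. Li (2024) lets an adversary modify, in both matrices, a principal minor of relative size $o((\log n)^{-20})$. For tall data, Niu, Schramm and Xu (2026) match Gaussian point clouds above a fixed correlation threshold. Huang et al. (2026) reach every constant correlation in a spherical model, for $d\ge(\log n)^L$ with $L$ large. These last two works allow an unknown rotation of the features, but no outliers.

| | Shape | Correlation | Adversary | Time |
|---|---|---|---|---|
| Arora et al. | any | no model | both tables | $n^{O(\log d)}$ |
| Li | square | any constant | vanishing fraction | polynomial |
| Niu et al. | $d\ge\mathrm{polylog}\,n$ | above a threshold | none | polynomial |
| Huang et al. | $d\ge(\log n)^L$ | any constant | none | polynomial |
| This work | $d\ge(\log n)^{1+\gamma}$ | any constant | one whole table | polynomial |

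*Table 1: Guarantees for alignment problems. The models differ as described above.*

Several ideas are borrowed. Guessing seeds to amplify a signal appears in Alon, Krivelevich and Sudakov (1998), Ding and Li, and Huang et al. We use the rounding algorithm of Naor, Regev and Vidick (2014) inside an energy decrement, as they do, following Frieze and Kannan (1999). Our rigidity property is a form of quantum expansion (Hastings 2007). Lemma 4 is in the spirit of direct-product decoding (Impagliazzo et al. 2010).

**Contributions.** Theorem 1 is the approximation scheme for COOT and UCOOT. Theorem 2 gives exact recovery under adversarial outliers. Both follow from Proposition 2, which narrows the possible feature pairs down to $O(d)$ candidates. Proposition 1 shows why low-order moments cannot do this.

**Notations.** We write $[n]=\{1,\dots,n\}$, and $M_{i,Q}=\prod_{u\in Q}M_{iu}$ for a set $Q$ of columns. A *matching* $\tau$ is a partial injection, identified with its set of pairs, and $P_\tau$ is its 0/1 matrix. A *contraction* is a matrix of operator norm at most one. For $M\in\mathbb R^{n\times n'}$ with $n\le n'$, let
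$$\|M\|_\star=\max_{\sigma:[n]\to[n']\text{ injective}}\frac1n\sum_i|M_{i,\sigma i}|.$$
The positive constants $c,C$ do not depend on the sizes of the tables. Limits are taken as $n\to\infty$.

## UCOOT between tables

Let $A\in[-1,1]^{n\times d}$ and $B\in[-1,1]^{n'\times d'}$ carry uniform weights, and fix $p\ge1$. A feature plan induces the sample cost
$$\mathsf C(\pi^f)_{ij}=\sum_{u,v}|A_{iu}-B_{jv}|^p\,\pi^f_{uv}.$$

**Definition 1** (Tran et al. 2023). For $\lambda_1,\lambda_2>0$, $\mathrm{UCOOT}_\lambda(A,B)$ is the minimum, over nonnegative plans of equal mass, of
$$\langle\mathsf C(\pi^f),\pi^s\rangle+\sum_{k=1}^2\lambda_k\,\mathrm{KL}(\pi^s_{\#k}\otimes\pi^f_{\#k}\mid\mathrm{unif}).$$
Here $\pi_{\#1},\pi_{\#2}$ are the marginals and $\mathrm{KL}(a|b)=\sum(a\log\frac ab-a+b)$. COOT is the case $\lambda_1=\lambda_2=\infty$.

For probability plans, put $\Omega(\pi)=\sum_k\lambda_k\mathrm{KL}(\pi_{\#k}|\mathrm{unif})$. The objective is then
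$$\mathcal J(\pi^s,\pi^f)=\langle\mathsf C(\pi^f),\pi^s\rangle+\Omega(\pi^s)+\Omega(\pi^f).$$
If $\Lambda=\lambda_1+\lambda_2$ is finite, multiplying both plans by $\sqrt t$ gives the value $t\mathcal J+\Lambda(t\log t-t+1)$. Its minimum over $t$ is $\Lambda(1-e^{-\mathcal J/\Lambda})$, which is increasing and 1-Lipschitz in $\mathcal J$. So it suffices to minimize $\mathcal J$.

## Robustness of the alignments

**Assumption 1.** Fix $\gamma>0$, $\kappa\ge2$, an integer $r$, and laws $(\nu_{xy})_{x,y\in[r]}$ on $[-1,1]$. Samples and features receive independent hidden labels $x_i,y_u\in[r]$ from two fixed distributions. Given the labels, the entries $A_{iu}\sim\nu_{x_iy_u}$ are independent. The shape satisfies
$$(\log n)^{1+\gamma}\le d\le n.$$
A target $B\in[-1,1]^{n'\times d'}$ is *admissible* if $n\le n'\le\kappa n$ and $d\le d'\le\kappa d$.

The algorithm knows $r,\gamma,\kappa$, but neither the labels nor the laws. Wide tables are handled by transposition. A smaller target becomes admissible after repeating its rows or columns equally often, which leaves the optimal value unchanged.

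One might try to align features through their covariances or other low-order moments. These can be forged.

**Proposition 1** (Low-order moments are sensitive to outliers). *Let $A$ have independent uniform signs, and let $d^k\le n^{1/5}$. With probability $1-o(1)$, for every permutation $\tau$ of $[d]$, one can append $\lceil n^{3/4}\rceil$ sign rows to $A$ so that the resulting table $B$ satisfies*
$$\Big|\sum_jB_{j,\tau Q}-\sum_iA_{i,Q}\Big|\le2n^{1/5}\qquad\text{whenever }1\le|Q|\le k.$$

The sums $\sum_iA_{i,Q}$ have standard deviation $\sqrt n$. So all these moments point to $\tau$, although the true alignment is the identity and there is no noise. The transport problem can nevertheless be solved.

**Theorem 1** (COOT and UCOOT are tractable). *Fix $\delta>0$, $p\ge1$, and either $\lambda\in(0,\infty)^2$ or $\lambda=(\infty,\infty)$. There is a randomized algorithm running in time $O(n^C)$, where $C=C(\delta,p,\lambda,r,\gamma,\kappa)$, for which the following holds with probability $1-o(1)$ over $A$ as in Assumption 1. For every admissible $B$, with probability at least $1-1/n$ over its own coins, the algorithm returns plans whose objective is at most $\mathrm{UCOOT}_\lambda(A,B)+\delta$.*

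The target may be chosen with full knowledge of $A$. For recovery, we contaminate one of the two tables, as Tran et al. do.

**Assumption 2.** The shape is as in Assumption 1, and $A$ has independent uniform signs. Let $B^0_{iu}=A_{iu}\Xi_{iu}$, where the $\Xi_{iu}$ are further independent signs of fixed mean $\rho\in(0,1]$. After seeing $A$ and $B^0$, an adversary chooses an admissible $B$ and injections $\sigma,\tau$ such that $B_{\sigma i,\tau u}=B^0_{iu}$ for all $i,u$.

Call a pair of maps $\hat\sigma:[n']\to[n]$, $\hat\tau:[d']\to[d]$ *exact* if $\hat\sigma\circ\sigma$ and $\hat\tau\circ\tau$ are identities.

**Theorem 2** (Exact recovery under outliers). *Under Assumption 2, polynomial-time algorithms achieve the following with probability $1-o(1)$.*

1. *For every fixed $\kappa$, output a list that contains an exact pair.*
2. *If $n'/n$ and $d'/d$ are at most $1+\rho^2/40$, output a single pair, which is exact.*

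A list is needed in the first part, since the outliers may contain a second copy with permuted features. The condition on $d$ is nearly optimal: if $d<\log_2n$, two rows of $A$ coincide. By taking signs, Theorem 2 also covers correlated standard Gaussian tables with outliers of any magnitude.

## Algorithmic aspects

Both theorems rest on the following statement.

**Proposition 2** (Few candidate pairs). *Fix $\delta\in(0,1)$, $\gamma$ and $\kappa$. There are a constant $C$ and a polynomial-time algorithm that maps two tables to a family of sets $E\subset[d]\times[d']$ with $|E|\le Cd$, such that the following holds. Let $W\in[-1,1]^{n\times d}$ have independent centered entries and the shape of Assumption 1. With probability $1-o(1)$, uniformly in their laws, for all*

- *$W'\in[-1,1]^{n\times d}$ within $1/n$ of $W$ entrywise,*
- *admissible $B$, and*
- *matchings $\tau$ with $\|W'P_\tau B^\top\|_\star\ge\delta d$,*

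*some set $E$ computed from $(W',B)$ satisfies $|E\cap\tau|\ge d/C$.*

**Optimization strategy.** We work with moments of order $q\asymp\log n/\log d$. This order is high enough that the target cannot cancel the signal, and low enough that $d^{O(q)}$ is polynomial in $n$. The signal has size only $c^q$. We therefore decode sets of $\Theta(q)$ features at once, and then show that the loss is only a constant per feature.

> **Algorithm 1** (outline for tall tables)
>
> 1. Split the first few entrywise powers of $A$ into block means and noise.
> 2. Clean the target so that its moment tensor of order $q$ has small norm.
> 3. For each guess of $O(q)$ matched features, slice both moment tensors into stacks of matrices.
> 4. Align the stacks by contractions, whose large entries give candidate pairs of feature sets.
> 5. Convert these into $O(d)$ candidate pairs of features.
> 6. Repeatedly draw $O(\log n)$ candidates and build a sample cost from them.
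> 7. Run one BCD sweep from each cost and keep the best result.

All proofs are in the Appendix.

## Discussion and conclusion

Randomness in one table suffices to make COOT and UCOOT tractable, whatever the other table contains. The result concerns complexity: the exponent is very large, and we report no experiments. We leave open the range $d\le(\log n)^{1+o(1)}$, continuous latent labels, and adversarial contamination of both tables.

# Appendix

## Additional concepts and notations

We use Hoeffding's and Bernstein's inequalities, volumetric bounds on nets, and the bound $\|W\|_{\rm op}\le C\sqrt n$, which holds with probability $1-o(1)$ (Vershynin 2018). We also use three further facts.

- **Hanson–Wright** (Rudelson and Vershynin 2013). If $x$ has independent centered coordinates in $[-1,1]$, then
$$\mathbb P(|x^\top Mx-\mathbb E\,x^\top Mx|>t)\le2\exp\big(-c\min(t^2/\|M\|_F^2,\ t/\|M\|_{\rm op})\big).$$
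- **Noncommutative Grothendieck rounding** (Naor et al. 2014, Theorem 1 and Remark 2 of the arXiv version). A real bilinear form in two orthogonal matrices can be maximized within a factor 3 in polynomial time. By padding with zeros and convexity, the same holds for two rectangular contractions.
- **Birkhoff decomposition.** A nonnegative matrix with row and column sums at most one is a convex combination of matchings contained in its support.

Convex programs are treated as solved exactly. Every use below tolerates a small enough inverse-polynomial error. Throughout, $n$ is sufficiently large.

A *stack* $\mathbf A=(A_S)_S$ is a finite family of matrices of the same size, with the Euclidean inner product over all entries. Put $\mathbf A[X,Y]=(X^\top A_SY)_S$. If its matrices have $D$ columns, we call $\mathbf A$ *$\varepsilon$-rigid* when, for all square contractions $X,Y$,
$$|\langle\mathbf A,\mathbf A[X,Y]\rangle|\le\frac1D\sum_V|Y_{VV}|+\varepsilon.\tag{1}$$
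For $\varepsilon\le1$, this implies $\|\mathbf A\|^2\le2$.

## Proofs related to the candidate pairs

### Four deterministic lemmas

**Lemma 1** (Decoding a rigid stack). *Let $\theta\in(0,1)$, let $\mathbf A$ be $\theta^2/24$-rigid, and let $\|\mathbf B\|=1$. In time polynomial in the input size and $1/\theta$, one can compute a relation $F$ between the columns of $\mathbf A$ and of $\mathbf B$ with two properties.*

1. *Each column of $\mathbf A$ has at most $(8/\theta)^6$ partners.*
2. *If $\langle\mathbf B,\mathbf A[X,P_\tau]\rangle\ge\theta$ for a contraction $X$ and a matching $\tau$, then $|F\cap\tau|\ge\theta^2D/48$.*

*Proof.* Start from $\mathbf R=\mathbf B$. In round $t$, find contractions $X_t,Y_t$ that maximize $\langle\mathbf R,\mathbf A[X_t,Y_t]\rangle$ within a factor 3. Stop if the value is below $\theta/6$. Otherwise subtract $\frac\theta{12}\mathbf A[X_t,Y_t]$ from $\mathbf R$. This lowers $\|\mathbf R\|^2$ by at least $\theta^2/36-\theta^2/72$, so there are at most $72/\theta^2$ subtractions.

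Let $F$ consist of the positions where some subtracted $Y_t$ has modulus at least $\theta^2/48$. Rows of a contraction have norm at most one, which gives the first property.

At the end, $\langle\mathbf R,\mathbf A[X,P_\tau]\rangle\le\theta/2$. Hence $\sum_t\langle\mathbf A[X_t,Y_t],\mathbf A[X,P_\tau]\rangle\ge6$, and one term is at least $\theta^2/12$. This term equals $\langle\mathbf A,\mathbf A[XX_t^\top,P_\tau Y_t^\top]\rangle$. By (1),
$$\frac1D\sum_{V\in\operatorname{dom}\tau}|Y_t(V,\tau V)|\ge\frac{\theta^2}{24}.$$
Each summand is at most one, so the second property follows. ∎

We now fix the orders. Put $\beta=\gamma/(1+\gamma)$, so that $(\log n)/d\le d^{-\beta}$, and put $L=\log n/\log d$. Let $k$ be the least even integer with $k\ge4L/\beta$, and let
$$\ell=\max(1,\lfloor L/5\rfloor),\qquad q=k+2\ell.$$
Then $q$ is even, $q\le3k$, $q=O(\ell)$ and $q\le\log n=o(d)$. Moreover $d^q=n^{O(1)}$, while $C^q=n^{o(1)}$ for every constant $C$.

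In the next lemma, both $\mathbb R^d$ and $\mathbb R^{d'}$ carry the inner product $(x,y)=\frac1d\sum_ux_uy_u$, with norm $|\cdot|$.

**Lemma 2** (Cleaning the target). *From an admissible $B$ one can compute $\tilde B\in[-1,1]^{n'\times d'}$ whose rows satisfy*
$$\sum_{j,j'}(\tilde B_j,\tilde B_{j'})^q\le3\kappa n,\tag{2}$$
*and which has the following property. Suppose that the rows of $W\in[-1,1]^{n\times d}$ satisfy*
$$|(w_i,w_{i'})|\le3d^{-\beta/2}\qquad(i\ne i').\tag{3}$$
*Then $\|WP_\tau B^\top\|_\star\ge\delta d$ implies $\|WP_\tau\tilde B^\top\|_\star\ge\delta'd$, where $\delta'=\delta^2/(6\kappa^2)$.*

*Proof.* Put $\eta=\delta/(6\kappa)$ and $M=\kappa/(2\eta)$. Process the rows $b_j$ of $B$ in order, defining a norm $N_j$ and a vector $\tilde b_j$ by
$$N_j(x)=\|x\|_\infty+\Big(\sum_{j'<j}(x,\tilde b_{j'})^q\Big)^{1/q},\qquad\tilde b_j=\arg\min_x\ \tfrac12|x-b_j|^2+\eta N_j(x).$$
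Comparison with $x=0$ gives $N_j(\tilde b_j)\le M$. Also $(b_j-\tilde b_j)/\eta$ is a subgradient of $N_j$ at $\tilde b_j$. Therefore
$$|(b_j-\tilde b_j,y)|\le\eta N_j(y)\quad\text{for all }y,\tag{4}$$
and $(b_j-\tilde b_j,\tilde b_j)\ge0$, whence $|\tilde b_j|\le|b_j|\le\sqrt\kappa$. Set $\tilde B_j=\tilde b_j/M$. The left side of (2) is at most $n'(\kappa^q+2M^q)/M^{2q}\le3\kappa n$.

Let $q^*$ be the exponent conjugate to $q$. By (3) and $n^{2/q}\le d^{\beta/2}$, every $z\in\mathbb R^n$ satisfies
$$\Big|\sum_iz_iw_i\Big|^2\le\|z\|_2^2+3d^{-\beta/2}\|z\|_1^2\le4\|z\|_{q^*}^2.$$
By duality, $\sum_i(w_i,x)^q\le(2|x|)^q$ for all $x$. Put $y_i=P_\tau^\top w_i$. For any injection $\sigma$, Jensen's inequality gives
$$\frac1n\sum_iN_{\sigma i}(y_i)\le1+\Big(\frac1n\sum_j\sum_i(w_i,P_\tau\tilde b_j)^q\Big)^{1/q}\le1+2\kappa^{1/2+1/q}\le3\kappa.$$
By (4), replacing $b$ with $\tilde b$ lowers $\frac1n\sum_i|(y_i,b_{\sigma i})|$ by at most $\delta/2$. Dividing by $M$ proves the claim. ∎

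The next lemma is the reason why outliers cannot cancel a moment of order $q$. Let $e_q$ denote the elementary symmetric polynomial.

**Lemma 3** (Near positivity). *If $x\in[-1,1]^N$ has sum $s$ and $q\le N$ is even, then*
$$\binom Nq^{-1}e_q(x)\ge\Big(\frac s{2N}\Big)^q-2\Big(\frac{e^7q}N\Big)^{q/2}.$$

*Proof.* By symmetry assume $s\ge0$. We claim, for all $N$ and $j\ge1$, that $s\ge2\sqrt{jN}+j$ implies $je_j\ge\frac s2e_{j-1}>0$. This is clear for $j=1$.

Assume the condition for $j+1$. The claim for $j$ then applies to $x$ and to each vector $x_{-u}$ obtained by deleting a coordinate. In particular $e_{j-1}(x_{-u})>0$, so
$$se_j-(j+1)e_{j+1}=\sum_ux_u^2e_{j-1}(x_{-u})\le(N-j+1)e_{j-1}\le\frac{2jN}se_j\le\frac s2e_j.$$
This proves the claim. If $s\ge3\sqrt{qN}$, it yields $q!\,e_q\ge(s/2)^q$, which suffices.

If $s<3\sqrt{qN}$, then on the complex circle $|z|=\sqrt{q/N}$,
$$\Big|\prod_u(1+zx_u)\Big|\le\exp(s\operatorname{Re}z+N|z|^2/2)\le e^{7q/2}.$$
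Cauchy's estimate and $\binom Nq\ge(N/q)^q$ give $|e_q|/\binom Nq\le(e^7q/N)^{q/2}$. The same quantity bounds $(s/2N)^q$. ∎

**Lemma 4** (From sets to single features). *Fix $\Gamma\ge2$, put $a=\Gamma^{-6}/100$ and $\Delta=\lceil24/a^2\rceil$, and let $d/\ell$ be large enough in terms of $\Gamma$. Let $F$ relate $\ell$-subsets of $[d]$ to $\ell$-subsets of $[d']$, with at most $\Gamma^\ell$ partners for each subset of $[d]$.*

*In time $(dd')^{O(\ell)}$ one can list bipartite graphs $E\subset[d]\times[d']$ of maximum degree at most $\Delta$ with the following property. If a matching $\tau$ satisfies $(V,\tau V)\in F$ for at least $\Gamma^{-\ell}\binom d\ell$ sets $V$, then some listed $E$ has $|E\cap\tau|\ge ad/4$.*

*Proof.* For sets $V_0,V_0'$ of equal size, let $f(V_0,V_0')$ be the average, over $\ell$-sets $V\supset V_0$, of the number of partners of $V$ that contain $V_0'$. For every such pair of size less than $\ell$, form the graph
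$$H=\{(u,v):u\notin V_0,\ v\notin V_0',\ f(V_0\cup\{u\},V_0'\cup\{v\})\ge af(V_0,V_0')\}.$$
List a maximal subgraph $E\subset H$ of degree at most $\Delta$, chosen greedily.

**Some $H$ contains many pairs of $\tau$.** Draw $u_1,\dots,u_\ell$ from $[d]$ without replacement, and let $V_t=\{u_1,\dots,u_t\}$. Put $f_t=f(V_t,\tau V_t)$ if $V_t\subset\operatorname{dom}\tau$, and $f_t=0$ otherwise. Dropping the requirement that partners contain $\tau u_{t+1}$ shows that $(f_t)$ is a supermartingale. We have $f_0\le\Gamma^\ell$, $f_\ell\in\{0,1\}$ and $\mathbb Ef_\ell\ge\Gamma^{-\ell}$.

Let $h=\lceil\ell/2\rceil$, and let $\mathcal A$ be the event that $f_t\ge\Gamma^{-\ell}/2$ for all $t<h$. Stopping at the first violation gives $\mathbb E[f_\ell1_{\mathcal A^c}]\le\Gamma^{-\ell}/2$. Since $\sqrt{f_t}$ is also a supermartingale,
$$\mathbb E[\sqrt{f_h}\,1_{\mathcal A}]\ge\mathbb E[f_\ell1_{\mathcal A}]\ge\Gamma^{-\ell}/2.$$
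Suppose that $\mathbb P(f_{t+1}\ge af_t\mid V_t)\le a$ whenever $t<h$ and $f_t\ge\Gamma^{-\ell}/2$. At such steps, Cauchy–Schwarz gives $\mathbb E[\sqrt{f_{t+1}}\mid V_t]\le2\sqrt{af_t}$. The left side above is then at most $(2\sqrt a)^h\Gamma^{\ell/2}\le\Gamma^{-\ell}/5$, a contradiction.

So there is a pair $(V_0,V_0')$ of some size $t<h$, with $f(V_0,V_0')\ge\Gamma^{-\ell}/2$, whose graph satisfies $|H\cap\tau|\ge a(d-t)\ge ad/2$. Fix this pair and put $j=\ell-t\ge\ell/2$.

**The subgraph $E$ is small.** Draw $(V,V')$ uniformly among the pairs of $F$ with $V\supset V_0$ and $V'\supset V_0'$. Each edge of $H$ lies in $V\times V'$ with probability at least $aj/d$. The law of $V\setminus V_0$ has density at most $2\Gamma^{2\ell}\le2\Gamma^{4j}$ with respect to the uniform law.

Order $V\setminus V_0$ at random, and call an element *repeated* if it shares an $E$-neighbour with an earlier one. Under the uniform law, each element is repeated with conditional probability at most $\varrho=\ell\Delta^2/(d-\ell)$. Under the actual law, more than $j/\Delta$ elements are therefore repeated with probability at most
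$$2(2\Gamma^4\varrho^{1/\Delta})^j\le1/\Delta.$$
The non-repeated elements have disjoint neighbourhoods, so they send at most $j$ edges into $V'$. Thus
$$|E|\,aj/d\le\mathbb E|E\cap(V\times V')|\le3j.$$
So $|E|\le3d/a$, and at most $6d/(a\Delta)\le ad/4$ vertices have degree $\Delta$. By maximality, each edge of $H\setminus E$ meets such a vertex. Since $\tau$ is a matching, at most $ad/4$ pairs of $H\cap\tau$ are missing from $E$. ∎

### Proof of Proposition 2 for tall tables

Here $n\ge C_1d$, for a constant $C_1$ fixed below. By Hoeffding's inequality, with probability at least $1-1/n$, distinct rows of $W$ satisfy $|(w_i,w_{i'})|\le\sqrt{6\log n/d}$. Then (3) holds for every $W'$ in the statement.

**Building the stacks.** Compute $\tilde B$ by Lemma 2. For sets of size $q$, put
$$T(Q)=n^{-1/2}\sum_iW'_{i,Q},\qquad\tilde T(Q')=n^{-1/2}\sum_j\tilde B_{j,Q'}.$$
Let $m$ be a constant chosen below, and put $K=\binom{mk}k$ and $D=\binom d\ell$. Enumerate:

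- all seed sets $Z\subset[d]$ of size $mk$;
- all injections $\zeta:Z\to[d']$;
- all colourings $\chi:[d]\to\{1,2\}$ in an unbiased $2\ell$-wise independent family.

Polynomials over a binary field give such a family of size at most $(2d)^{2\ell}$. There are $n^{O(1)}$ choices in total. For $k$-sets $S\subset Z$ and $\ell$-sets $U,V\subset[d]$ and $U',V'\subset[d']$, define
$$A_S(U,V)=\frac{T(S\cup U\cup V)}{\sqrt K\,D},\qquad B_S(U',V')=\frac{\tilde T(\zeta S\cup U'\cup V')}{\sqrt K\,D}.$$
The first entry is set to zero unless $U\subset\chi^{-1}(1)\setminus Z$ and $V\subset\chi^{-1}(2)\setminus Z$. The second is set to zero unless its three sets are disjoint.

**Some choice carries a signal.** Let $\tau$ be as in the statement. Its domain $J$ has $|J|\ge\delta d$. Apply Lemma 3 to $(W'_{iu}\tilde B_{j,\tau u})_{u\in J}$ for every $i,j$. For a uniform $q$-set $Q\subset J$, this gives
$$\mathbb E\,T(Q)\tilde T(\tau Q)\ge\frac1n\sum_{i,j}\Big(\frac{(W'P_\tau\tilde B^\top)_{ij}}{2d}\Big)^q-2\kappa n\Big(\frac{e^7q}{\delta d}\Big)^{q/2}.$$
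The first term is at least $(\delta'/2)^q$, by Lemma 2 and Jensen's inequality. The second is at most $n^{-1+o(1)}$, since $(q/d)^{q/2}\le d^{-\beta q/2}\le n^{-2}$. So the expectation is at least $\frac12(\delta'/2)^q$.

Now draw $Z\subset J$ and $\chi$ uniformly, and take $\zeta=\tau|_Z$. Let $P$ be the matrix of the matching that $\tau$ induces on $\ell$-sets. All disjoint triples $(S,U,V)$ in $J$ are equally likely to contribute to $\langle\mathbf B,\mathbf A[P,P]\rangle$. The expected number of contributing triples is
$$4^{-\ell}K\binom{|J|-mk}\ell\binom{|J|-mk-\ell}\ell\ge KD^2(\delta/4)^{2\ell}.$$
Hence
$$\mathbb E\langle\mathbf B,\mathbf A[P,P]\rangle\ge\tfrac12(\delta/4)^{2\ell}(\delta'/2)^q.$$
On the other hand, extend the sum $\sum_{Q'}\tilde T(Q')^2$ to all ordered $q$-tuples, with repetitions. By (2), the original sum is at most $3\kappa d^q/q!$. Therefore
$$\mathbb E\|\mathbf B\|^2\le\frac{3\kappa d^q}{k!\,\ell!^2D^2\binom{|J|}k}\le3\kappa(2/\delta)^q.$$
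It follows that some choice satisfies
$$\langle\mathbf B,\mathbf A[P,P]\rangle>\theta\|\mathbf B\|,\qquad\theta=c_0^q,\tag{5}$$
where $c_0\in(0,1)$ depends only on $\delta$ and $\kappa$. In particular, $c_0$ does not depend on $m$.

**Every choice is rigid.** Put $\varepsilon=\theta^2/100=n^{-o(1)}$. Replacing $W'$ with $W$ moves $\mathbf A$ by at most $q/\sqrt n$ in norm. It therefore suffices to show that all stacks built from $W$ are $2\varepsilon$-rigid.

Fix $Z,\chi$ and contractions $X,Y$. We show that (1) fails with probability at most $3\exp(-c\varepsilon^2KD^2)$, with $c$ absolute. In the second case below, this is conditional on an event that does not depend on $X,Y$.

*Case $n\ge d^5$.* Put $N=KD^2$. Since $D\le n^{1/5}$ and $K\le(em)^k=n^{o(1)}$, we have $N^2\le n$. Write $\mathbf A=(nN)^{-1/2}\sum_i\xi_i$, where $\xi_i\in[-1,1]^N$ comes from row $i$. Its nonzero coordinates are distinct multilinear monomials. So the $\xi_i$ are independent and centered, with diagonal covariance at most $I$.

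The form in (1) equals $\frac1{nN}\sum_{i,i'}\langle\xi_i,M\xi_{i'}\rangle$ for a contraction $M$. Its mean has modulus at most $\frac1D\sum_V|Y_{VV}|$ and comes from the terms $i=i'$. By Hoeffding's inequality, these terms deviate by more than $\varepsilon/2$ with probability at most $2e^{-\varepsilon^2n/8}$.

The other terms sum to $\frac4N\mathbb E_I\langle G_I,MG_{I^c}\rangle$, where $I\subset[n]$ is uniform and $G_I=n^{-1/2}\sum_{i\in I}\xi_i$. For a unit vector $y$ and $2\le t\le N$, Bernstein's inequality gives
$$\|\langle G_I,y\rangle\|_{L^t}\le C(\sqrt t+t\sqrt{N/n})\le C\sqrt t.$$
Taking $t=N$ and a $\frac12$-net of size $5^N$ shows that $\|G_I\|$ has $L^N$ norm at most $C\sqrt N$. Since $G_I$ and $G_{I^c}$ are independent, the off-diagonal part has $L^t$ norm at most $C\sqrt{t/N}$. Markov's inequality with $t=c\varepsilon^2N$ gives the claim.

*Case $C_1d\le n<d^5$.* Now $\ell=1$, $D=d$, and $K$ is at most a constant $K_0$. Let $H$ be the matrix with columns $g_i=(W_{i,S}W_{iu})_{S,u}$, where $u\in\chi^{-1}(1)\setminus Z$. These columns are independent, with covariance at most $I$. Conditioning on the seed entries shows that they are $C\sqrt K$-sub-Gaussian.

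For each unit $y$, Bernstein's inequality thus gives $\|H^\top y\|^2\le3n/2$, except with probability $e^{-cn/K^2}$. Take a $\frac14$-net of size $9^{Kd}$ and set $C_1=CK_0^3$. Then $\|H\|_{\rm op}^2\le3n$, except with probability $e^{-d}$.

Condition on such an $H$. The form in (1) is quadratic in the independent entries $W_{iv}$ with $v\in\chi^{-1}(2)\setminus Z$. Its matrix is, up to transposition of factors, a principal submatrix of
$$\frac{(H^\top(I\otimes X)H)\otimes Y}{nKd^2}.$$
This matrix has norm at most $3/(Kd^2)$ and rank at most $Kd^2$. Since $\|g_i\|^2\le Kd$, the conditional mean has modulus at most $\frac1d\sum_v|Y_{vv}|$. Hanson–Wright gives the claim.

*Union bound.* Take an $\varepsilon/8$-net of the contractions in operator norm that contains $I$ and has size at most $(24/\varepsilon)^{D^2}$. We have $K\ge m^k$ and $\varepsilon\ge c_0^{6k}/100$. So a large constant $m$ ensures
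$$c\varepsilon^2K\ge2\log(24/\varepsilon)+2.$$
Then (1) holds for all pairs in the net, except with probability $4e^{-d}$. On this event $\|\mathbf A\|^2\le2$, and approximation shows that $\mathbf A$ is $2\varepsilon$-rigid. There are $n^{O(1)}$ pairs $(Z,\chi)$ and $d/\log n\to\infty$. So all the stacks are rigid with probability $1-o(1)$.

**Conclusion.** Apply Lemma 1 to every pair $(\mathbf A,\mathbf B/\|\mathbf B\|)$ with $\mathbf B\neq0$, allowing at most $72/\theta^2$ subtractions. Since $q=O(\ell)$, the choice satisfying (5) yields a relation that meets the hypotheses of Lemma 4 for a constant $\Gamma$. That lemma produces $E$. ∎

### Proof of Proposition 2 for nearly square tables

Let $n\le C_1d$. Put $\theta=\delta^4/(2\kappa)$ and $\varepsilon=\theta^2/100$, and let $m$ be a new constant. Enumerate distinct seed rows $i_1,\dots,i_m$, distinct seed columns $u_1,\dots,u_m$, and partners $j_s,v_t$ for them. A superscript $\circ$ sets the seed rows and columns to zero. Define
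$$A_{st}(i,u)=\frac{W'_{iu_t}W'^\circ_{iu}W'_{i_su}}{m\sqrt{nd}},\qquad B_{st}(j,v)=\frac{W'_{i_su_t}B_{j_sv_t}B_{jv_t}B_{jv}B_{j_sv}}{m\sqrt{nd}}.$$
Then $\|\mathbf B\|\le\kappa$.

**Signal.** Let $\sigma$ attain $\|W'P_\tau B^\top\|_\star$. Put $H_{iu}=W'_{iu}B_{\sigma i,\tau u}$ for $u\in J=\operatorname{dom}\tau$. Then $\|H\|_{\rm op}\ge\delta nd/\sqrt{n|J|}$. For uniform seeds in $[n]$ and $J$, with partners given by $\sigma$ and $\tau$,
$$\mathbb E\langle\mathbf B,\mathbf A[P_\sigma,P_\tau]\rangle\ge\frac{|J|}d\cdot\frac{\operatorname{tr}\big((HH^\top)^2\big)}{n^2|J|^2}-O(m/d)\ge\delta^4-o(1).$$
So some choice has $\langle\mathbf B,\mathbf A[P_\sigma,P_\tau]\rangle>\theta\|\mathbf B\|$.

**Rigidity.** As before, we may replace $W'$ with $W$. Put
$$G_{ii'}=\frac1m\sum_tW_{iu_t}W_{i'u_t},\qquad G'_{uu'}=\frac1m\sum_sW_{i_su}W_{i_su'}.$$
The entrywise products $\bar X=X\odot G$ and $\bar Y=Y\odot G'$ are averages of contractions, and
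$$\langle\mathbf A,\mathbf A[X,Y]\rangle=\frac1{nd}\langle W^\circ,\bar X^\top W^\circ\bar Y\rangle.$$
With probability $1-o(1)$, distinct columns of $W$ have inner products $o(n)$ and distinct rows have inner products $o(d)$. Then $\|G\|_F^2\le2n^2/m$ and $\|G'\|_F^2\le2d^2/m$ for all seeds.

Fix the seeds, and condition on seed entries satisfying these two bounds. For $\omega\in(0,1)$, at most $2n^2/(m\omega^2)$ entries of $G$ exceed $\omega$ in modulus. Outside these entries, $\bar X$ has Frobenius norm at most $\omega\sqrt n$. So the set of all $\bar X$ contains a Frobenius $3\omega\sqrt n$-net of size at most $(3/\omega)^{2n^2/(m\omega^2)}$. The same holds for $\bar Y$, with $d$ in place of $n$.

For each pair of net points, Hanson–Wright bounds the modulus of the form by $\frac1d\sum_u|\bar Y_{uu}|+\varepsilon$, except with probability $2e^{-c\varepsilon^2nd}$. On the event $\|W\|_{\rm op}\le C\sqrt n$, passing from the nets to all $\bar X,\bar Y$ costs $O(\omega\sqrt{C_1})$. Also $|\bar Y_{uu}|\le|Y_{uu}|$.

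Choose $\omega$ small and then $m$ large. A union bound over nets and seeds shows that every stack is $2\varepsilon$-rigid with probability $1-o(1)$. Lemma 1 now gives $E$ directly. ∎

## Proofs related to UCOOT

### Proof of Theorem 1

We list polynomially many sample costs, one of which is close to the cost induced by an optimal feature plan. One BCD sweep then suffices.

**Structure of the optimum.** Put $R=\exp(2^p/\min_k\lambda_k)$. Suppose a probability plan $\pi$ minimizes $\langle M,\pi\rangle+\Omega(\pi)$, where $M$ has entries in $[0,2^p]$. Then its marginals are at most $R$ times uniform. This is immediate for COOT. Otherwise, if $\pi_{\#1}(i)>R\pi_{\#1}(i')$, moving a little mass from some $(i,j)$ to $(i',j)$ lowers the objective. Columns are treated in the same way.

This applies to both plans of a minimizer $(\pi_*^s,\pi_*^f)$ of $\mathcal J$. We may also take $\pi_*^f$ to be a vertex of the transport polytope with its own marginals. It then has at most $d+d'\le2\kappa d$ nonzero entries.

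**One sweep suffices.** Suppose that
$$\|\tilde{\mathsf C}-\mathsf C(\pi_*^f)\|_\star\le\delta/(2R).\tag{6}$$
Clipping $\tilde{\mathsf C}$ to $[0,2^p]$ preserves (6). Let $\hat\pi^s$ minimize $\langle\tilde{\mathsf C},\cdot\rangle+\Omega$, and let $\hat\pi^f$ minimize $\mathcal J(\hat\pi^s,\cdot)$, both over probability plans. These are convex problems.

By Birkhoff decomposition, $|\langle M,\pi\rangle|\le R\|M\|_\star$ whenever the marginals of $\pi$ are at most $R/n$. Applying this to $\hat\pi^s$ and $\pi_*^s$ gives
$$\mathcal J(\hat\pi^s,\hat\pi^f)\le\mathcal J(\hat\pi^s,\pi_*^f)\le\mathcal J(\pi_*^s,\pi_*^f)+\delta.$$
It remains to list polynomially many matrices, one of which satisfies (6).

**Separating means from noise.** Approximate $|a-b|^p$ on $[-1,1]^2$, within $\delta/(4R)$, by a fixed polynomial in $(a,b)$. This reduces the task to approximating finitely many matrices $\bar A\pi_*^f\bar B^\top$ to an arbitrarily small constant accuracy. Here $\bar A$ and $\bar B$ are entrywise powers of $A$ and $B$. We treat one such term, and combine the resulting lists in all possible ways.

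Let $M=\mathbb E[\bar A\mid\text{labels}]$. Given the labels, $W=(\bar A-M)/2$ satisfies the hypothesis of Proposition 2. The matrix $M$ is described by a table of means of size at most $r\times r$. Discard labels of probability zero, and merge labels whose rows or columns in this table coincide.

Enumerate all tables of size at most $r\times r$ on a grid of mesh $1/n$ in $[-1,1]$, and all labellings of the first $\lceil\log n\rceil$ samples. This takes polynomial time. For each guess, perform three passes, always choosing the label whose table entries are nearest to the observed class averages.

1. Label the features using the guessed samples. For the correct guess, each feature is wrong with probability $o(1)$, by Hoeffding's inequality. So only $o(d)$ are wrong, with probability $1-o(1)$.
2. Label all samples using these features. Since $d/\log n\to\infty$, all row averages over true classes are within $o(1)$ of their means, with probability $1-o(1)$. The wrong features change them by $o(1)$. So every sample is labelled correctly.
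3. Relabel the features using all samples. For the same reason, all are now correct.

One guess thus gives a matrix $\hat M$ with at most $r$ distinct rows, within $1/n$ of $M$ entrywise. Put $W'=(\bar A-\hat M)/2$. Then
$$\bar A\pi_*^f\bar B^\top=\hat M\pi_*^f\bar B^\top+2W'\pi_*^f\bar B^\top.$$

**The mean term.** Replace $\pi_*^f$ with the empirical measure of $s$ independent draws from it. The error matrix has at most $r$ distinct rows, and each entry has expected modulus at most $s^{-1/2}$. Its expected $\star$-norm is therefore at most $r\kappa/\sqrt s$. A constant $s$ suffices, and we enumerate all $(dd')^s$ outcomes.

**The noise term.** Fix a small constant $\eta$, and apply Proposition 2 to $(W',\bar B)$ with parameter $\eta$. For a set $E$ of pairs, write $\pi_E$ for the restriction of $\pi_*^f$ to $E$. We claim that some union $E$ of at most $2\kappa C$ listed sets satisfies
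$$\|W'\pi_{E^c}\bar B^\top\|_\star\le R\eta.\tag{7}$$
Start from $E=\emptyset$. If (7) fails, apply Birkhoff decomposition to $(d/R)\pi_{E^c}$. It yields a matching $\tau$ in the support of $\pi_{E^c}$ with $\|W'P_\tau\bar B^\top\|_\star\ge\eta d$. Some listed set then covers $d/C$ new points of the support of $\pi_*^f$, and we add it to $E$. The support has at most $2\kappa d$ points, which proves the claim. The algorithm enumerates all such unions.

If $E$ is empty, we are done. Otherwise, draw $s=\lceil C'\log n\rceil$ pairs from $\pi_*^f$, replacing those outside $E$ by a blank. Average the matrices $W'_{\cdot u}\bar B_{\cdot v}^\top$ over the draws, counting blanks as zero. For large $C'$, Hoeffding's inequality puts this average within $\eta$ of $W'\pi_E\bar B^\top$ entrywise, with probability at least $1/2$.

The algorithm does not know $\pi_*^f$. It draws instead a blank with probability $1/2$, and a uniform element of $E$ otherwise. Entries of $\pi_*^f$ are at most $R/d$, and $|E|=O(d)$. So each outcome of a draw keeps at least a constant fraction $c$ of its former probability. A trial therefore succeeds with probability at least $c^s/2=n^{-O(1)}$.

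Polynomially many trials make all terms succeed with probability at least $1-1/n$, which gives (6). The events required of $A$ do not depend on $B$. ∎

### Proof of Theorem 2

Relabel the target so that $\sigma$ and $\tau$ are identities. By Hoeffding's inequality, with probability $1-o(1)$ and uniformly in the indices,
$$\frac1d\sum_uA_{iu}B^0_{ju}=\rho1_{i=j}+o(1),\qquad\frac1n\sum_iA_{iu}B^0_{iv}=\rho1_{u=v}+o(1).\tag{8}$$

**The list.** By (8), the identity matching on any $\rho d/10$ or more features satisfies the hypothesis of Proposition 2, with $W=W'=A$ and $\delta=\rho^2/20$. Hence a union $E$ of $O(1)$ listed sets contains $(u,u)$ for all $u$ in a set $J_0$ of size at least $(1-\rho/10)d$. Enumerate all such unions. Restricting the first average in (8) to $J_0$ changes it by at most $\rho/5$.

Draw $s=\lceil C\log n\rceil$ uniform pairs from $E$. With probability $n^{-O(1)}$, all have the form $(u,u)$ with $u\in J_0$. Given this, with probability at least $1/2$, they estimate all $n^2$ restricted averages within $\rho/10$. Define $\hat\sigma(j)$ as a maximizer over $i$ of the sum of $A_{iu}B_{jv}$ over the drawn pairs. It is then correct on every inlier.

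Next draw $s$ uniform target rows. With probability at least $\kappa^{-s}$, all are inliers. Define $\hat\tau(v)$ as a maximizer over $u$ of the sum of $A_{\hat\sigma j,u}B_{jv}$ over these rows. By (8) and Hoeffding's inequality, it is correct on every inlier with conditional probability at least $1/2$. Polynomially many repetitions prove the first part.

**A single answer.** Put $\varepsilon=\rho^2/40$. Select the listed pair that maximizes $\sum_{j,v}A_{\hat\sigma j,\hat\tau v}B_{jv}$. There are at most $3\varepsilon nd$ outlying entries, and the list contains an exact pair. So the inlier entries contribute at least $(\rho-6\varepsilon-o(1))nd$ to the selected score.

We bound this contribution for all maps at once. Fix $\phi=(\hat\sigma,\hat\tau)$ on $[n]\times[d]$. The term at position $e$ is $A_{\phi(e)}A_e\Xi_e$. The edges $\{e,\phi(e)\}$ with $\phi(e)\ne e$ form a multigraph with at most one cycle per component, so they split into two forests. Along a forest, the products $A_{\phi(e)}A_e$ are independent uniform signs.

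These terms therefore sum to at most $\eta nd$, except with probability $2e^{-\eta^2nd/8}$. Taking $\eta=(\log n/d)^{1/3}=o(1)$ allows a union bound over all $n^nd^d$ maps. The fixed positions of $\phi$ form a rectangle. Uniformly over all $2^{n+d}$ rectangles, the sum of $\Xi$ equals $\rho$ times the area plus $o(nd)$.

So each selected map is correct on a fraction at least $1-6\varepsilon/\rho-o(1)$ of the inliers. By (8), for every inlier $j$ and every $i$,
$$\Big|\frac1d\sum_{v\in[d']}A_{i,\hat\tau v}B_{jv}-\rho1_{i=j}\Big|\le\frac{12\varepsilon}\rho+\varepsilon+o(1)<\frac\rho2.$$
Maximizing over $i$ recovers every sample. The same vote with $\hat\sigma$ recovers every feature. ∎

### Proof of Proposition 1

Put $M(Q)=\sum_iA_{i,Q}$ and $m=\lceil n^{3/4}\rceil$. There are at most $d^k$ sets with $1\le|Q|\le k$. With probability $1-o(1)$, all satisfy $|M(Q)|\le\sqrt{2n\log n}$. On this event,
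$$\nu(x)=2^{-d}\Big(1+\frac1m\sum_{1\le|Q|\le k}\big(M(\tau^{-1}Q)-M(Q)\big)\prod_{u\in Q}x_u\Big)$$
is a probability on $\{\pm1\}^d$, because $d^k\sqrt{n\log n}=o(m)$. Its moment at $Q$ is $(M(\tau^{-1}Q)-M(Q))/m$.

By Carathéodory's theorem, a probability with at most $d^k+1$ atoms has the same moments. Round $m$ times its weights to integers summing to $m$, each within one of its value. Append the atoms with these multiplicities. Every moment sum of $B$ at $Q$ is then within $d^k+1\le2n^{1/5}$ of $M(\tau^{-1}Q)$. ∎
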